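# Exact Distribution Theory for Significance in Scale Space across Directions and Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

Significance in Scale Space (SSS) tests the slopes and curvatures of a smoothed image at many pixels, directions and bandwidths. On a $g\times g$ grid, Liu, Hannig and Marron obtained a Gumbel limit for one direction and one bandwidth of order $\sqrt{\log g}$, with an upper bound on the extremal index. We determine the false alarm probability of the entire SSS map under Gaussian noise. For any collection of slope and curvature tests, each with its own threshold of at least $u$, this probability is $1-e^{-\Lambda}$ for an explicit integral $\Lambda$. The relative error is $O(u^{-2}\log u)$, uniformly in the collection and the thresholds. As a special case, the extremal index is the Gaussian measure of a hexagon, and the earlier bound is never attained. We also obtain a procedure of asymptotically exact size that is simultaneous over all pixels, all directions and a continuum of bandwidths.

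## 1 Introduction

A feature of a noisy image may be visible at one level of smoothing and absent at another. SiZer (Chaudhuri and Marron, 1999) responds by testing derivatives of a smoothed curve at every bandwidth, and SSS (Godtliebsen, Marron and Chaudhuri, 2004) does so for images. Both create a large family of dependent tests. Hannig and Marron (2006) calibrated SiZer with the extreme value theory of Hsing, Hüsler and Reiss (1996).

Liu, Hannig and Marron (2025), cited below as LHM, carried this program to images using a theorem of French and Davis (2013). They fix a direction and take the bandwidth $h=\sqrt{\log g}/\kappa$, where $\kappa$ is their constant $C$. Their Theorems 2 and 3 give a Gumbel limit for the maximum over $g^2$ pixels, with extremal index at most

$$
\vartheta_k^{\rm LHM}=2\Phi\big(\kappa\sqrt{(k+1)/2}\big)-1 . \tag{1}
$$

Here $k=1$ for slopes and $k=2$ for curvature. Finitely many directions are then combined by Bonferroni's inequality. The resulting test is conservative: at nominal level 5%, their simulated error rates for $h=16$ are near 0.5%. Their theorems also treat only one bandwidth at a time.

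This paper improves those theorems in four ways.

1. The extremal index is evaluated in closed form for every direction.
2. The approximation has a rate, is uniform in the bandwidth, and controls relative error in the tail. It covers the statistics computed from pixels as well as their limiting field.
3. It is joint over slopes, curvatures, signs, directions and bandwidths, whether discrete or continuous.
4. Thresholds may vary arbitrarily from test to test. This matters because fine and coarse scales need very different thresholds.

Several lines of earlier work are close to ours.

*Lattices.* Taylor, Worsley and Gosselin (2007) bound the tail of a lattice maximum by counting discrete local maxima, and Cheng and Ginos (2026) study such maxima in one dimension. Piterbarg (2004) and Tan and Wang (2015) give separate limit theorems for sparse, critical and dense grids.

*Continuous index sets.* Siegmund and Worsley (1995), Shafie et al. (2003), and Kabanga Ntolo and Mwanza Lubukayi (2026) use tube or Euler characteristic formulas over regular regions of scale or rotation space, at a constant threshold. Azaïs and Wschebor (2011) and Azaïs and Pham (2016) relate the tail on a fixed irregular set to the volumes of its neighborhoods. Beliaev and Hegde (2026) prove Poisson approximations for the high maxima of stationary fields.

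*Scale-dependent thresholds.* These go back to Dümbgen and Spokoiny (2001). Sharpnack and Arias-Castro (2016) and Proksch, Werner and Munk (2018) prove Gumbel limits for particular calibrations.

At a constant threshold in Euclidean space, our $\Lambda$ is a multiple of the Wills functional (Hadwiger, 1975; Vitale, 1996). With varying thresholds it is an analog of the exponent function of Smith's (1990) storm model. What is new, to our knowledge, is that this one expression is accurate uniformly over all index sets and all thresholds, on a space of unbounded volume.

Section 2 states the results. Section 3 compares them with published simulations, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Extreme Value Theory on the Whole Scale Space

We observe $Y_j=\mu(j)+\sigma Z_j$ for $j\in D=\{1,\dots,n\}^2$. The $Z_j$ are independent $N(0,1)$ and $\sigma$ is known. A *test* $t$ consists of an order $k\in\{1,2\}$, a sign, a location $x\in\mathbb R^2$, a direction $e_\theta=(\cos\theta,\sin\theta)$ and a bandwidth $h>0$. Its weight function is

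$$
\psi_t(z)=\pm\frac{\gamma_k}{h}\,\mathrm{He}_k\Big(\frac{e_\theta\cdot(z-x)}h\Big)e^{-|z-x|^2/(2h^2)},
$$

where $\mathrm{He}_1(y)=y$, $\mathrm{He}_2(y)=y^2-1$, and $\gamma_k$ makes $\int\psi_t^2=1$. The SSS statistic and its white noise version are

$$
\tilde T(t)=\frac{\sum_{j\in D}\psi_t(j)Y_j}{\sigma\big(\sum_{j\in D}\psi_t(j)^2\big)^{1/2}},\qquad \hat T(t)=\int\psi_t\,dW .
$$

With everything fixed except $x\in\mathbb Z^2$, $\hat T$ is the field in Theorems 2 and 3 of LHM.

Identify tests that have the same weight function. They then form a four-dimensional manifold $\mathcal M$ with three components. Slopes give one component, with $\theta$ taken modulo $2\pi$. Curvature gives one for each sign, with $\theta$ taken modulo $\pi$. The metric $\|d\psi_t\|_2^2$ on $\mathcal M$ is

$$
\frac{dx^\top\Gamma_{k,\theta}\,dx}{h^2}+\frac{k^2}{2k-1}\,d\theta^2+(k+1)(d\log h)^2,\qquad \Gamma_{k,\theta}=\tfrac12I+k\,e_\theta e_\theta^\top ; \tag{2}
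$$

see Appendix A.1.

We first state a general theorem. Let $M$ be a complete $m$-dimensional Riemannian manifold with distance $d$, where $d=\infty$ between components. Assume that its sectional curvatures lie in $[-K,K]$ and its injectivity radius is at least $1/K$. Let $X$ be a continuous centered Gaussian field on $U\subset M$, with unit variance and correlation $\rho$. Assume for $s,t\in U$:

- **(A1)** If $d=d(s,t)\le1$, then $|2(1-\rho(s,t))-d^2|\le(\eta+Kd^2)d^2$.
- **(A2)** $1-\rho(s,t)\ge\min\{1,d(s,t)^2\}/K$.
- **(A3)** For $R\ge1$, the set $\{s:|\rho(s,t)|>e^{-R}\}$ can be covered by at most $e^{KR}$ unit balls.

Write $\bar\Phi=1-\Phi$. For a set $S$ of pairs $(t,v)$, each a point with its threshold, define

$$
\mathcal A(S)=\{X(t)>v\text{ for some }(t,v)\in S\},
$$

$$
\Lambda(S)=\int_M\sup_{(t,v)\in S}f_{t,v}(p)\,dp,\qquad f_{t,v}(p)=\bar\Phi(v)\Big(\frac{v^2}{2\pi}\Big)^{m/2}e^{-v^2d(p,t)^2/2}.
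$$

**Theorem 1.** *There are positive constants $u_0,\eta_0,C$, depending only on $m$ and $K$, with the following property. If (A1)–(A3) hold with $\eta\le\eta_0$, then for all $u\ge u_0$ and all $S\subset U\times[u,\infty)$,*

$$
\big|P(\mathcal A(S))-(1-e^{-\Lambda(S)})\big|\le C\Big(\frac{\log u}{u^2}+\eta\Big)\big(1-e^{-\Lambda(S)}\big). \tag{3}
$$

The rate is optimal up to the logarithm. To see this, take the slopes in all directions at one pixel, with $M$ the unit circle and threshold $u$. Then $P(\mathcal A(S))=e^{-u^2/2}$, while $\Lambda(S)=\sqrt{2\pi}\,u\bar\Phi(u)=e^{-u^2/2}(1-u^{-2}+O(u^{-4}))$.

Let $\mathcal M_b$ be the set of tests with $h\ge b$ and $\operatorname{dist}(x,\mathbb Z^2\setminus D)\ge bh$. The following is our main result for SSS.

**Theorem 2.** *Give $\mathcal M$ the metric (2). There are absolute positive constants $u_0,b_0,c,C$ such that, for all $u\ge u_0$:*

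*(a) (3) holds for $X=\hat T$ and every $S\subset\mathcal M\times[u,\infty)$, with $\eta=0$;*

*(b) if $b\ge b_0$, then (3) holds for $X=\tilde T-E\tilde T$ and every $S\subset\mathcal M_b\times[u,\infty)$, with $\eta=e^{-cb^2}$.*

The next two subsections evaluate $\Lambda$ when the locations form a $g\times g$ grid $G$ of adjacent pixels. Throughout them, $X$ and $\eta$ are as in either part of Theorem 2. In case (b), all tests considered are assumed to lie in $\mathcal M_b$, and limit statements assume $b\to\infty$.

### 2.1 Significance at Separate Directions and Bandwidths

Write $\mathcal M=\mathbb R^2\times\mathcal N$, where $\mathcal N$ records order, sign, direction and bandwidth. Give $\mathcal N$ the metric formed by the last two terms of (2). Each $w\in\mathcal N$ determines a *row* of tests $G\times\{w\}$. Put

$$
\omega_k(\theta,\tau)=\frac1{2\pi}\int_{\mathbb R^2}\exp\Big\{-\tfrac12\operatorname{dist}\big(z,\tau\Gamma_{k,\theta}^{1/2}G\big)^2\Big\}\,dz .
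$$

Let $\vartheta_k(\theta,\tau)$ be the standard Gaussian measure of the Voronoi cell at the origin of the lattice $\tau\Gamma_{k,\theta}^{1/2}\mathbb Z^2$.

**Theorem 3.** *(a) Take any finite family of rows whose labels $w$ are at mutual distance at least $r>0$. Give row $w$ a threshold $v_w\ge u$. Then (3) holds for these tests with $\Lambda(S)$ replaced by*

$$
\sum_w\bar\Phi(v_w)\,\omega_{k_w}(\theta_w,v_w/h_w).
$$

*The constants depend only on $r$.*

*(b) If $q=g\min(\tau,1)\ge1$, then $\omega_k(\theta,\tau)=g^2\vartheta_k(\theta,\tau)(1+O(1/q))$. Along the coordinate axes, exactly,*

$$
\omega_k(0,\tau)=\Big[1+(g-1)\Big(2\Phi\big(\tau\sqrt{(2k+1)/8}\big)-1\Big)\Big]\Big[1+(g-1)\Big(2\Phi\big(\tau/\sqrt8\big)-1\Big)\Big]. \tag{4}
$$

*(c) Define positive numbers $\ell_i$ by*

$$
\ell_1^2=\tfrac12+k\cos^2\theta,\qquad \ell_2^2=\tfrac12+k\sin^2\theta,\qquad \ell_3^2=1+k-k|\sin2\theta|,
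$$

*and let $\phi_i=\arccos\{\ell_i\sqrt{2k+1}/(2\ell_1\ell_2\ell_3)\}$. Then*

$$
\vartheta_k(\theta,\tau)=\frac2\pi\sum_{i=1}^3\int_0^{\phi_i}\Big(1-\exp\Big\{-\frac{\tau^2\ell_i^2}{8\cos^2\phi}\Big\}\Big)d\phi . \tag{5}
$$

The usual Gumbel normalization is

$$
u_{g^2}(y)=2\sqrt{\log g}+\frac{y-\frac12\log(8\pi\log g)}{2\sqrt{\log g}} .
$$

**Corollary 3.1.** *Let $h=\sqrt{\log g}/\kappa$ and $g\to\infty$. For fixed $k$, sign and $\theta$,*

$$
P\Big(\max_{x\in G}X\le u_{g^2}(y)\Big)\to\exp\{-\vartheta_k(\theta,2\kappa)e^{-y}\}.
$$

*We have $\vartheta_k(\theta,2\kappa)<\vartheta_k^{\rm LHM}$ for all $\theta$ and $\kappa$, and the ratio of the two tends to $0$ as $\kappa\to0$. For a finite set $\Theta\subset[0,\pi)$,*

$$
P\Big(\max_{x\in G,\ \theta\in\Theta}|X|\le u_{g^2}(y)\Big)\to\exp\Big\{-2e^{-y}\sum_{\theta\in\Theta}\vartheta_k(\theta,2\kappa)\Big\}.
$$

*Proof.* Both limits follow from Theorem 3, since $g^2\bar\Phi(u_{g^2}(y))\to e^{-y}$ and $u_{g^2}(y)/h\to2\kappa$. The Voronoi cell is bounded and lies in a centered strip of half-width $\kappa\min(\ell_1,\ell_2)\le\kappa\sqrt{(k+1)/2}$. This gives the strict inequality. As $\kappa\to0$, the measure of the cell is asymptotic to $\kappa^2\sqrt{2k+1}/\pi$, whereas (1) is of order $\kappa$. ∎

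A one-sided test calibrated to level $\alpha$ by (1) therefore has limiting size $1-(1-\alpha)^{\vartheta_k/\vartheta_k^{\rm LHM}}<\alpha$. The second limit replaces the Bonferroni bounds in Corollaries 2.1 and 3.1 of LHM by an equality.

### 2.2 Significance over All Directions and Bandwidths

Put $\bar\vartheta_k(\tau)=\pi^{-1}\int_0^\pi\vartheta_k(\theta,\tau)\,d\theta$, $\beta_1=\sqrt2$ and $\beta_2=2$.

**Theorem 4.** *Let $2h_0\le h_1\le g$. Let $v:[h_0,h_1]\to[u,\infty)$ be such that $v(h)^2$ is a $K$-Lipschitz function of $\log h$. Let $S_k$ consist of all tests of order $k$ with $x\in G$, either sign, any direction and $h\in[h_0,h_1]$, each with threshold $v(h)$. Then, for large $u$,*

$$
\Lambda(S_k)=\big(1+O(u^{-1}+g^{-1})\big)\,\beta_k\,g^2\int_{h_0}^{h_1}v(h)^2\,\bar\Phi(v(h))\,\bar\vartheta_k\Big(\frac{v(h)}h\Big)\frac{dh}h ,
$$

*with constants depending only on $K$. Moreover, $\Lambda(S_1\cup S_2)=\Lambda(S_1)+\Lambda(S_2)$.*

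A constant threshold gives a Gumbel law for the whole map.

**Corollary 4.1.** *Let $h_0=\sqrt{\log g}/\kappa$, $h_1\le g$ and $h_1/h_0\to\infty$. With the supremum taken over all these tests of order $k$,*

$$
P\Big(\sup X\le u_{g^2}\big(y+\log(4\log g)\big)\Big)\to\exp\Big\{-\beta_ke^{-y}\int_0^{2\kappa}\bar\vartheta_k(\tau)\frac{d\tau}\tau\Big\}.
$$

*The slope and curvature suprema are asymptotically independent.*

*Proof.* This threshold $v$ satisfies $g^2v^2\bar\Phi(v)\to e^{-y}$. Substitute $\tau=v/h$ in Theorem 4 and apply Theorem 2. ∎

A constant threshold spends nearly all of the error probability on the finest scales. The next procedure gives every octave an equal share.

**Algorithm 1 (simultaneous slope and curvature map).**

1. Input the image, the grid $G$, the range $[h_0,h_1]$ and the level $\alpha$.
2. For each $h$, let $v(h)$ be the largest solution of
$$
g^2v^2\bar\Phi(v)\sum_{k=1}^2\beta_k\bar\vartheta_k(v/h)=\frac{-\log(1-\alpha)}{\log(h_1/h_0)} .
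$$
3. Flag each test with $\tilde T(t)>v(h)$.
4. Classify each pixel and bandwidth by the flagged directions and signs, as in Table 1 of LHM.

Call a flag at $t$ *false* if $E\tilde T(t)\le0$.

**Corollary 4.2.** *Let $g\to\infty$, $h_1\le g$ and $h_1/h_0\to\infty$, with all tests in $\mathcal M_b$ and $b\to\infty$. Then Algorithm 1 produces a false flag with probability at most $\alpha+o(1)$, uniformly in $\mu$. When $\mu=0$ this probability tends to $\alpha$. Its thresholds satisfy $v(h)^2=4\log(g/h)+O(\log\log g)$.*

*Proof.* Let $I(v,h)$ be the left side in step 2. Since $\bar\vartheta_k(\tau)\asymp\min(\tau,1)^2$, we have $I\asymp g^2ve^{-v^2/2}\min(v/h,1)^2$ for $v\ge1$. The right side tends to zero, so $\min_hv(h)\to\infty$. Taking logarithms gives the stated expansion.

By (5), $\bar\vartheta_k$ increases and $\bar\vartheta_k/\tau^2$ decreases. Hence $\partial_v\log I=-v+O(1/v)$ and $|\partial_{\log h}\log I|\le2$. It follows that $v^2$ is eventually $5$-Lipschitz in $\log h$.

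Theorem 4 now gives $\Lambda\to-\log(1-\alpha)$. A false flag requires $\tilde T(t)-E\tilde T(t)>v(h)$, and the two conditions coincide when $\mu=0$. Apply Theorem 2(b). ∎

## 3 Comparison with Simulation

Tables 2 and 4 of LHM count the exceedances in 1000 noise images with $g=200$ and nominal level $0.05$. We take their threshold to be the one-sided value $v=u_{g^2}(y)$ with $\vartheta_k^{\rm LHM}e^{-y}=-\log0.95$. Theorem 3 then predicts the count $1000(1-e^{-\bar\Phi(v)\omega_k(0,v/h)})$, which can be read off from (4).

| | $h=2$ | $h=4$ | $h=8$ | $h=16$ |
|---|---|---|---|---|
| Nominal count | 50 | 50 | 50 | 50 |
| Slope, predicted | 32 | 18 | 9 | 5 |
| Slope, reported at $\theta=0$ and $\pi/2$ | 35, 31 | 12, 24 | 10, 11 | 5, 6 |
| Curvature, predicted | 31 | 19 | 10 | 5 |
| Curvature, reported at $\theta=0$ | 35 | 12 | 11 | 3 |

Every reported count is within two binomial standard errors of the prediction. We ran no new simulations, and no proof relies on this comparison.

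## 4 Discussion

One integral gives the false alarm probability of any SSS map with high thresholds. It identifies the extremal index, accounts for the conservatism seen in earlier simulations, and calibrates all directions and bandwidths together.

The results assume Gaussian noise of known variance, and the constants in the error bounds are not numerical. For the pixel statistics, the term $e^{-cb^2}$ requires the bandwidth to exceed a constant and the tests to stay away from the image border. We do not know whether the logarithm in (3) can be removed.

## Appendix A: Proofs

### A.1 Derivation of (2)

Use polar frequency coordinates $(r,\phi)$. Up to a constant, the Fourier transform of $\psi_t$ is

$$
e^{-i\xi\cdot x}\,h^{k+1}r^k\cos^k(\phi-\theta)\,e^{-h^2r^2/2}.
$$

Normalize its squared modulus to a probability density. Under this density, the components of $h\xi$ along and across $e_\theta$ are uncorrelated, with second moments $k+\frac12$ and $\frac12$. This gives the first term of (2).

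The $d\theta^2$ coefficient is

$$
k^2\,\frac{\int_0^{2\pi}\cos^{2k-2}\phi\,\sin^2\phi\,d\phi}{\int_0^{2\pi}\cos^{2k}\phi\,d\phi}=\frac{k^2}{2k-1}.
$$

Differentiation in $\log h$ multiplies the transform by $k+1-h^2r^2$. The variable $h^2r^2$ has the Gamma$(k+1)$ law, whose mean and variance are both $k+1$. This gives the last term. The cross terms vanish under the symmetries $\xi\mapsto-\xi$ and $\phi-\theta\mapsto\theta-\phi$.

### A.2 Proof of Theorem 1

Constants depend only on $m$ and $K$. We take $u$ large and $\eta$ small, and put $\epsilon=u^{-2}\log u+\eta$. By continuity, $S$ can be replaced by a countable dense subset. By monotone convergence, it is then enough to treat finite $S$. We call $v$ the *level* of the pair $(t,v)$. Distances between pairs are distances between their points in $M$.

We use two standard consequences of the geometric assumptions. First, balls of radius $r$ have volume at most $Cr^me^{Cr}$, and at least $cr^m$ when $r\le1$. Second, in normal coordinates on a ball of small fixed radius, the volume density is $1+O(|z|^2)$ and

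$$
d(\exp z,\exp z')=|z-z'|\big(1+O(|z|^2+|z'|^2)\big). \tag{6}
$$

We also use the normal comparison inequality (Li and Shao, 2002, Theorem 2.1) in the following form. For finite $S$ and $S'$,

$$
\big|P(\mathcal A(S)^c\cap\mathcal A(S')^c)-P(\mathcal A(S)^c)P(\mathcal A(S')^c)\big|\le\frac14\sum|\rho(t,t')|\exp\Big\{-\frac{v^2+v'^2}{2(1+|\rho(t,t')|)}\Big\}, \tag{7}
$$

where the sum is over $(t,v)\in S$ and $(t',v')\in S'$.

Let $f^*_{t,v}$ be $f_{t,v}$ with $e^{-v^2d^2/2}$ replaced by $e^{-v^2d^2/8}$. Put

$$
\Lambda^*(S)=\int\sup_Sf^*_{t,v},\qquad \Xi_j^S(p)=\sup_S\bar\Phi(v)v^m\,1\{d(p,t)\le j/v\}.
$$

**Lemma 1.** $c\int\Xi_1^S\le\Lambda(S)\le\Lambda^*(S)\le C\int\Xi_1^S$. *In particular, $\Lambda(\{(t,v)\})\asymp\bar\Phi(v)$.*

*Proof.* Only the last inequality needs an argument. The set $\{\Xi_j^S>y\}$ is the union of the balls $B(t,j/v)$ with $\bar\Phi(v)v^m>y$. From the corresponding balls $B(t,1/v)$, choose a disjoint subfamily greedily, in order of decreasing radius. Enlarging the chosen balls by the factor $j+2$ covers $\{\Xi_j^S>y\}$. Hence

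$$
\operatorname{vol}\{\Xi_j^S>y\}\le Ce^{Cj}\operatorname{vol}\{\Xi_1^S>y\}.
$$

Integrate over $y$ and use $\sup_Sf^*\le\sum_{j\ge1}e^{-(j-1)^2/8}\,\Xi_j^S$. ∎

We will repeatedly use this consequence: if each $f_{t,v}$ is changed by at most $\epsilon f^*_{t,v}$, then $\Lambda(S)$ changes by $O(\epsilon\Lambda(S))$.

The next lemma compares the field with one on the sphere, where the probability is given by a tube formula.

**Lemma 2.** *There is $r_0>0$ such that, if the points of $S$ lie in a ball $B(o,r)$ with $r\le r_0$, then*

$$
P(\mathcal A(S))=\Lambda(S)\big(1+O(\eta+r^2+u^{-2})\big).
$$

*Proof.* Put $\epsilon'=\eta+r^2+u^{-2}$. Fix a small $r_1$ and take $r_0\le r_1/4$. For $a$ near $1$, map $B(o,r_1)$ into the unit sphere $\mathbb S^m$ by $\Pi_a(\exp_oz)=\exp_{o'}(az)$, where $o'\in\mathbb S^m$ is fixed. Let $X_a(t)=\langle Z,\Pi_at\rangle$, with $Z$ standard normal in $\mathbb R^{m+1}$.

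By (6), $E(X_a(s)-X_a(t))^2=a^2d(s,t)^2(1+O(r^2))$ on $B(o,r)$. By (A1), the choices $a=1\pm C(\eta+r^2)$ give two fields whose correlations lie below and above $\rho$, respectively. Slepian's inequality says that increasing the correlations decreases $P(\mathcal A(S))$. It therefore suffices to prove the estimate for these two fields.

Condition on $Z/|Z|=p'$. The events $\{X_a(t)>v\}$ are then nested. So the probability of their union is exactly $\int_{\mathbb S^m}\max_S\tilde f_{t,v}(p')\,dp'$, where, with $d'$ the spherical distance from $p'$ to $\Pi_at$,

$$
\tilde f_{t,v}(p')=(2\pi)^{-(m+1)/2}\int_{v/\cos d'}^\infty y^me^{-y^2/2}\,dy
$$

for $d'<\pi/2$, and $\tilde f_{t,v}=0$ otherwise. By Mills' ratio, for $d'\le\pi/4$,

$$
\tilde f_{t,v}(p')=\bar\Phi(v)\Big(\frac{v^2}{2\pi}\Big)^{m/2}(\cos d')^{1-m}e^{-v^2\tan^2d'/2}\big(1+O(v^{-2})\big).
$$

Now let $p'=\Pi_ap$ with $p\in B(o,r_1)$, and write $d=d(p,t)$. By (6), both $d'/d$ and the Jacobian $J$ of $\Pi_a$ are $1+O(\epsilon'+d^2)$. Thus

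$$
J(p)\tilde f_{t,v}(\Pi_ap)=f_{t,v}(p)\exp\big\{O\big((\epsilon'+d^2)(1+v^2d^2)\big)\big\}.
$$

When $r_1$ and $\epsilon'$ are small, the exponent is at most $1+v^2d^2/8$ in absolute value. Also $d^2\le\epsilon'(vd)^2$. Hence $|J\tilde f_{t,v}-f_{t,v}|\le C\epsilon'f^*_{t,v}$ on $B(o,r_1)$.

Outside $B(o,r_1)$ we have $f_{t,v}\le Cu^{-2}f^*_{t,v}$. Outside its image we have $\tilde f_{t,v}\le Cu^{-2}\bar\Phi(v)\le Cu^{-2}\Lambda(S)$. Integrate and apply Lemma 1. ∎

Put $L=6m+5$. Call $S$ *sparse* if every unit ball contains at most $Cj^{L-2}$ pairs with level in $[j,j+1)$, for every integer $j$. Here $C$ is the fixed constant supplied by the discretization at the end of this subsection. For sparse $S$,

$$
\sum_{(t,v)\in S}v^{-L}\bar\Phi(v)\le C\Lambda(S). \tag{8}
$$

Indeed, $\bar\Phi(v)\le C\int_{B(t,1/v)}\Xi_1^S$, and the sum of $v^{-L}$ over the pairs within distance $1$ of any given point is bounded.

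**Lemma 3.** *If $S$ is sparse and $\Lambda=\Lambda(S)\le2u$, then*

$$
P(\mathcal A(S)^c)=\exp\{-\Lambda(1+O(\epsilon))\}+O(u^{-3}\Lambda). \tag{9}
$$

*Proof.* **Step 1: separating the levels.** Call $(t,v)$ and $(t',v')$ *linked* if $|\rho(t,t')|>\max(v,v')^{-2L-6}$. By (A3) and sparsity, $(t,v)$ is linked to at most $\max(v,j)^C$ pairs with level in $[j,j+1)$.

Delete every pair $(t',v')$ that is linked to some $(t,v)\in S$ with $v'\ge v+1$. Since $\bar\Phi(v+i)\le e^{-iv}\bar\Phi(v)$, (8) gives

$$
\sum_{\rm deleted}\bar\Phi(v')\le\sum_{(t,v)\in S}\bar\Phi(v)\sum_{i\ge1}(v+i)^Ce^{-iv}\le Cu^{-3}\Lambda .
$$

By subadditivity, the deletion changes both $P(\mathcal A(S))$ and $\Lambda$ by $O(u^{-3}\Lambda)$. We may therefore assume that linked pairs have levels within $1$ of each other. Each $(t,v)$ then has at most $v^C$ *partners*, meaning pairs reached by at most two links. All of them have level within $2$ of $v$.

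**Step 2: cells.** Let $\delta^2=L'u^{-2}\log u$, where $L'$ is a large constant. The exponent in the bound $v^C$ above does not depend on $L'$. For every $v\ge u$ we have $v^2\delta^2\ge L'\log v$.

Choose a maximal $\delta$-separated subset of the points of $S$, and assign every pair to a nearest chosen point. This partitions $S$ into cells $S_1,S_2,\dots$. A ball of radius $10\delta$ meets boundedly many cells.

Let $S_{<i}$ be the union of the cells before $S_i$. Let $N_i$ be the union of those earlier cells that are at distance less than $\delta$ from $S_i$, and put $\bar S_i=S_i\cup N_i$. Then $\bar S_i$ lies in a ball of radius $4\delta$, so its pairs are mutually linked. Each pair belongs to boundedly many of the sets $\bar S_i$. Define

$$
I_i=\mathcal A(S_i)\setminus\mathcal A(N_i),\qquad \pi_i=P(I_i)=P(\mathcal A(\bar S_i))-P(\mathcal A(N_i)).
$$

**Step 3: $\sum_i\pi_i=\Lambda(1+O(\epsilon))$.** By Lemma 2,

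$$
\pi_i=\Lambda(\bar S_i)-\Lambda(N_i)+O(\epsilon\Lambda(\bar S_i)).
$$

The function $\Xi_1^{\bar S_i}$ is at most $\Xi_1^S$ and is supported within $1/u\le\delta$ of $\bar S_i$. These supports have bounded overlap, so Lemma 1 gives $\sum_i\Lambda(\bar S_i)\le C\Lambda$.

Write $F_B=\max_Bf_{t,v}$, with $F_\emptyset=0$. Then

$$
\Lambda(\bar S_i)-\Lambda(N_i)=\int(F_{S_i}-F_{N_i})_+,\qquad \Lambda=\sum_i\int(F_{S_i}-F_{S_{<i}})_+ .
$$

The two integrands with index $i$ differ by at most $\min(F_{S_i},F_{S_{<i}\setminus N_i})$. Fix $p$. If $d(p,S_i)\ge\delta/2$, bound this minimum by its first entry. Only boundedly many $i$ remain. For each of them, every pair of $S_{<i}\setminus N_i$ is at distance at least $\delta/2$ from $p$, and we use the second entry. The total difference is therefore at most

$$
C\sum_{(t,v)\in S}\int_{d(p,t)\ge\delta/2}f_{t,v}(p)\,dp\le C\sum_{(t,v)\in S}v^{-3L'/32}\,\bar\Phi(v)\le Cu^{-3}\Lambda ,
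$$

by (8), once $L'$ is large.

**Step 4: factorization.** We use a first-exceedance recursion in the spirit of O'Brien (1987). Split $S_{<i}\setminus N_i$ into the set $Q_i$ of pairs linked to some pair of $\bar S_i$, and the remainder $R_i$. Put $H_i=\mathcal A(S_{<i})^c$ and $H_i'=\mathcal A(R_i)^c$. Since $P(H_{i+1})=P(H_i)-P(I_i\cap H_i)$,

$$
\begin{aligned}
|P(H_{i+1})-(1-\pi_i)P(H_i)|\le{}&P(\mathcal A(S_i)\cap\mathcal A(Q_i))+\pi_iP(\mathcal A(N_i\cup Q_i))\\
&+|P(I_i\cap H_i')-\pi_iP(H_i')| .
\end{aligned} \tag{10}
$$

We sum each of the three terms over $i$.

The first term involves partners at distance at least $\delta$. For such partners with $v\le v'$, consider the sum $X(t)+X(t')$ and use (A2):

$$
P(X(t)>v,\,X(t')>v')\le e^{-v^2/(1+\rho)}\le e^{-v^2/2-v^2(1-\rho)/4}\le Cv^{1-L'/(4K)}\bar\Phi(v).
$$

Charge this probability to $(t,v)$, which has at most $v^C$ partners. By (8), the total is $O(u^{-3}\Lambda)$ for large $L'$.

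All of $\bar S_i\cup Q_i$ consists of partners of any given $(t,v)\in S_i$. Hence both $\sum_i\pi_i^2$ and the sum of the second terms are at most

$$
\sum_{(t,v)\in S}\bar\Phi(v)\,v^C\,\bar\Phi(v-2)=O(u^{-3}\Lambda).
$$

For the third term, write $1_{I_i}=1_{\mathcal A(N_i)^c}-1_{\mathcal A(\bar S_i)^c}$ and apply (7) twice. Only unlinked pairs occur. Each summand in (7) is therefore at most

$$
C\max(v,v')^{-2L-4}\,\bar\Phi(v)\bar\Phi(v')\le Cu^{-4}\,v^{-L}\bar\Phi(v)\;v'^{-L}\bar\Phi(v').
$$

By (8) and bounded overlap, the total is $O(u^{-4}\Lambda^2)=O(u^{-3}\Lambda)$.

Iterating (10) gives

$$
P(\mathcal A(S)^c)=\prod_i(1-\pi_i)+O(u^{-3}\Lambda)=e^{-\sum_i\pi_i}+O(u^{-3}\Lambda).
$$

Step 3 completes the proof. ∎

*Completion of the proof of Theorem 1.* First let $S$ be any finite set with $\Lambda=\Lambda(S)\le u$. For each integer $j$, take a maximal $j^{-6}$-separated subset of the points whose level lies in $[j,j+1)$. For each pair $(t,v)$ with $\lfloor v\rfloor=j$, let $t'$ be a nearest chosen point, and put

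$$
v^\pm=j^{-3}\big(\lfloor j^3v\rfloor\pm2\big).
$$

The resulting sets $S^\pm$ of pairs $(t',v^\pm)$ are sparse, with levels at least $u-1$. We have $d(t,t')\le j^{-6}$ and $|v^\pm-v|\le3j^{-3}$. It follows that $|f_{t',v^\pm}-f_{t,v}|\le Cv^{-2}f^*_{t,v}$, and so $\Lambda(S^\pm)=\Lambda(1+O(u^{-2}))$.

The inclusions $\mathcal A(S^+)\subset\mathcal A(S)\subset\mathcal A(S^-)$ hold unless $|X(t)-X(t')|>j^{-3}$ for some pair. Fix $j$ and $t'$, and consider the differences $X(t)-X(t')$ over the pairs assigned to $t'$. By (A1) and Dudley's entropy bound, their standard deviations and their expected maximum are $O(j^{-6})$. The Borell–TIS inequality bounds the probability that one of them exceeds $j^{-3}$ in absolute value by $2e^{-cj^6}$. Summing over $j$ and $t'$ with (8), the inclusions fail with probability $O(u^{-3}\Lambda)$.

Lemma 3, applied to $S^\pm$, now gives (9) for $S$. Since $\Lambda\le u$,

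$$
|P(\mathcal A(S)^c)-e^{-\Lambda}|\le C\epsilon\Lambda e^{-\Lambda/2}+Cu^{-3}\Lambda\le C\epsilon\min(1,\Lambda).
$$

This is (3).

Finally, let $\Lambda(S)>u$. Removing one pair lowers $\Lambda$ by at most $C\bar\Phi(u)\le1$. So some $S'\subset S$ has $\Lambda(S')\in[u-1,u]$. Then $P(\mathcal A(S)^c)\le P(\mathcal A(S')^c)\le C\epsilon$. Since also $e^{-\Lambda(S)}\le\epsilon$, (3) holds in this case too. ∎

### A.3 Proof of Theorem 2

The similarities of the plane act unitarily on $L^2(\mathbb R^2)$, and transitively on each component of $\mathcal M$. They are isometries of (2). Thus $\mathcal M$ is complete, with bounded curvature and positive injectivity radius. It remains to check (A1)–(A3).

**(A1).** Let $\zeta(a)$, $0\le a\le d$, be a curve of unit vectors in a Hilbert space, with $\|\zeta'\|^2=1+O(\eta)$ and $\|\zeta''\|\le C$. Then

$$
\|\zeta(d)-\zeta(0)\|^2=\frac12\int_0^d\!\!\int_0^d\big(\|\zeta'(a)\|^2+\|\zeta'(a')\|^2-\|\zeta'(a)-\zeta'(a')\|^2\big)\,da\,da'=d^2\big(1+O(\eta+d^2)\big). \tag{11}
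$$

Along a unit speed geodesic, $\psi_t$ and its first two derivatives have the form

$$
h^{-1}Q\big((z-x)/h\big)e^{-|z-x|^2/(2h^2)},
$$

where $Q$ is a polynomial of bounded degree. By homogeneity, its coefficients are bounded. So (11) proves (A1) for $\hat T$, with $\eta=0$.

For large $b$, a path of length at most $1$ starting in $\mathcal M_b$ stays in $\mathcal M_{b/4}$. On that set, the sum over $D$ of a product of two such functions differs from its integral by $O(e^{-cb^2})$. Poisson summation handles the sum over $\mathbb Z^2$, and the Gaussian tail handles $\mathbb Z^2\setminus D$. Thus (11) applies to the normalized weight vectors in $\ell^2(D)$. After decreasing $c$, we obtain (A1) for $\tilde T$ with $\eta=e^{-cb^2}$.

**(A3).** We have $|\psi_t(z)|\le Ch^{-1}e^{-|z-x|^2/(4h^2)}$. Integrating, or summing when $h,h'\ge1$, gives for both fields

$$
|\rho(t,t')|\le C\,\frac{hh'}{h^2+h'^2}\exp\Big\{-\frac{|x-x'|^2}{4(h^2+h'^2)}\Big\}. \tag{12}
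$$

So $|\rho|>e^{-R}$ forces $|\log(h'/h)|\le R+C$ and $|x-x'|\le e^{CR}h$. By (2), this region can be covered by $e^{C'R}$ unit balls.

**(A2).** For $d\le r$ with $r$ a small constant, (A2) follows from (A1). Consider $d\ge r$.

For $\hat T$, homogeneity lets us fix $t$ in each component. Distinct tests have distinct weight functions, and (12) shows that $\rho(t,t')\to0$ as $t'$ leaves compact sets. Hence $\sup_{d\ge r}\rho<1$.

For $\tilde T$, it suffices to show that its correlation converges uniformly on $\mathcal M_b$ to that of $\hat T$ as $b\to\infty$. Poisson summation bounds the difference between $\sum_{\mathbb Z^2}\psi_t\psi_{t'}$ and $\int\psi_t\psi_{t'}$ by a constant times the $L^1$ norm of the third derivatives of $\psi_t\psi_{t'}$. By Leibniz's rule and Cauchy–Schwarz, this norm is $O(b^{-3})$. The terms outside $D$ contribute $O(e^{-cb^2})$, again by Cauchy–Schwarz.

Theorem 1 now applies to both fields. ∎

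### A.4 Proof of Theorem 3

**(a)** Apply Theorem 1 to a disjoint union of flat planes, one for each row, with metric $dx^\top\Gamma_{k,\theta}\,dx/h^2$.

Condition (A1) follows from (11) along straight segments, exactly as above. The distance in $\mathcal M$ between different planes is at least $r$. Within one plane it is at least $c\min(1,d_{\rm flat})$. Hence (A2) carries over from $\mathcal M$. A unit ball of $\mathcal M$ meets boundedly many of the planes, each in a set of bounded flat diameter. Hence (A3) carries over too.

The functional $\Lambda$ is now a sum over the planes. The substitution $z=v\Gamma_{k,\theta}^{1/2}x/h$ turns each term into $\bar\Phi(v)\,\omega_k(\theta,v/h)$.

**(c)** Write $\Gamma=\Gamma_{k,\theta}$. The triangle with vertices $0$, $\Gamma^{1/2}(1,0)^\top$ and $\pm\Gamma^{1/2}(0,1)^\top$, with the sign of $\Gamma_{12}$, has sides $\ell_1,\ell_2,\ell_3$. It has no obtuse angle, because for $k\le2$

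$$
\Gamma_{ii}-|\Gamma_{12}|\ge\tfrac12-\tfrac k2(\sqrt2-1)>0 .
$$

This triangle and its negative therefore generate a Delaunay triangulation of $\Gamma^{1/2}\mathbb Z^2$. Its area is $\sqrt{2k+1}/4$, so its circumradius is $\ell_1\ell_2\ell_3/\sqrt{2k+1}$.

The Voronoi cell is the hexagon, possibly degenerate, whose vertices are the six adjacent circumcenters. For each $i$, it contains four right triangles with angle $\phi_i$ at the origin and adjacent leg $\ell_i/2$, and these twelve triangles tile it. Scale by $\tau$ and integrate the Gaussian density in polar coordinates to obtain (5). In particular, $\vartheta_k\asymp\min(\tau,1)^2$.

**(b)** For $g$ collinear points with spacing $a$, the integral defining $\omega_k$ equals $1+(g-1)(2\Phi(a/2)-1)$. When $\theta=0$, the integral for $G$ factors into two such terms, which gives (4).

For general $\theta$, the lattice Voronoi cells centered at the $g^2$ grid points contribute exactly $g^2\vartheta_k$. An interior point of $G$ has all six Delaunay neighbors in $G$. So outside these cells, the nearest grid point lies on one of the four sides of $G$. Each side contributes at most $C(1+q)$. Hence

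$$
g^2\vartheta_k\le\omega_k\le g^2\vartheta_k+C(1+q),\qquad g^2\vartheta_k\asymp q^2, \tag{13}
$$

which proves (b). ∎

### A.5 Proof of Theorem 4

Extend $v$ by its endpoint values outside $[h_0,h_1]$. Let $p=(x,w)$ have bandwidth $h$ and direction $\theta$. Let $t=(x',w')$ be a test of $S_k$ in the same component. Write $d=d(p,t)$, and let $v_p$ and $v_t$ be the thresholds at the two bandwidths. Freeze the metric and the threshold at $p$ by setting

$$
\hat d^{\,2}=h^{-2}(x-x')^\top\Gamma_{k,\theta}(x-x')+d_{\mathcal N}(w,w')^2,\qquad \hat f_t(p)=\bar\Phi(v_p)\Big(\frac{v_p^2}{2\pi}\Big)^2e^{-v_p^2\hat d^{\,2}/2}.
$$

Moving first in $x$ and then in $w$ shows that $d\le\sqrt2\,\hat d$. For $d\le r_1$, with $r_1$ a small constant, (2) gives $\hat d=d(1+O(d))$. The Lipschitz assumption gives $v_p^2=v_t^2+O(d)$. Thus $\hat f_t=f_{t,v_t}\exp\{O(d+v_t^2d^3)\}$, and so

$$
|\hat f_t(p)-f_{t,v_t}(p)|\le Cu^{-1}f^*_{t,v_t}(p)\qquad(d\le r_1).
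$$

For $d>r_1$ we have $f_{t,v_t}\le Cu^{-1}f^*_{t,v_t}$. The supremum of $\hat f_t(p)$ is attained at a test whose bandwidth is the point of $[h_0,h_1]$ nearest to $h$. For that test $v_t=v_p$. If it has $d>r_1$, then $d\le\sqrt2\,\hat d$ gives $\hat f_t\le Cu^{-1}f^*_{t,v_t}$ as well. Therefore

$$
\big|\sup_t\hat f_t-\sup_tf_{t,v_t}\big|\le Cu^{-1}\sup_tf^*_{t,v_t},
$$

and Lemma 1 yields $\Lambda(S_k)=(1+O(u^{-1}))\int\sup_t\hat f_t$.

Integrate over $x$ first. Let $y$ be the distance from $\log h$ to $[\log h_0,\log h_1]$, and write $v=v(h)$. Then

$$
\int\sup_t\hat f_t=\int_{\mathcal N_k}\frac{v^2}{2\pi}\,\bar\Phi(v)\,\omega_k(\theta,v/h)\,e^{-(k+1)v^2y^2/2}\,dw ,
$$

where $\mathcal N_k$ is the part of $\mathcal N$ of order $k$.

By (13), $\omega_k\asymp(1+q)^2$. So the integrand changes by a bounded factor over each octave inside $[h_0,h_1]$. Beyond an endpoint, it is at most $Ce^{2y-u^2y^2}$ times its value there. Since $h_1\ge2h_0$, the region $y>0$ has relative weight $O(u^{-1})$.

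Inside $[h_0,h_1]$ we have $q\ge\min(g,u)$. Hence $\omega_k=g^2\vartheta_k\,(1+O(u^{-1}+g^{-1}))$.

For either $k$, the direction circles have total angle $2\pi$, counting both signs. The volume element is $dw=k\sqrt{(k+1)/(2k-1)}\,d\theta\,dh/h=\beta_k\,d\theta\,dh/h$. Integrating over $\theta$ gives the formula. Additivity holds because $S_1$ and $S_2$ lie in different components of $\mathcal M$. ∎
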